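\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{defin}[theo]{Definition}
\newtheorem{example}[theo]{Example}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\vt{\vartheta}
\def\eps{\varepsilon}
\def\cH{\mathcal{H}}
\def\cG{\mathcal{G}}
\def\cF{\mathcal{F}}
\def\cR{\mathcal{R}}
\def\cI{\mathcal{I}}
\def\rmin{r_{\min}}

\begin{document}

\title{\bf Optimal estimation of gradual changes of unknown order based on extrapolation of the objective function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an objective function vanishes up to an unknown point, increases afterwards, and is observed with uniform error at most $t_n$. If it leaves zero like a $p$-th power, the threshold estimator of Hu\v{s}kov\'a, Neumeyer and Selk locates this point at the rate $t_n^{1/p}$. We construct an explicit correction that uses the same data and does not require $p$. For $p>1$ it has the rate $t_n^{(1+\beta)/(p+\beta)}$ if the power is multiplied by a factor of smoothness $\beta$, and the rate $t_n$ up to a power of the logarithm if the factor is analytic or of Gevrey type. One estimator attains all these rates, and each is optimal, including the power of the logarithm. For a regression function with a gradual change of unknown real order $q>1/2$ we obtain the minimax rates, the order of the price for unknown smoothness, and a centered normal limit. In the analytic case the rate $n^{-1/(2q+1)}$ improves to the optimal $n^{-1/2}(\log n)^{2q-1}$.
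\end{abstract}

\section{Introduction}

We propose a general method to estimate the largest minimizer $\vt_0$ of an objective function $M$ that is flat to the left of $\vt_0$, and we apply it to gradual changes in nonparametric regression. Typical targets are the dose at which a drug starts to act and the age at which two growth curves separate. Our starting point is Theorem 2.1 of \cite{HNS}. Given an empirical version $M_n$ within distance $t_n$ of $M$, these authors estimate $\vt_0$ by the length of the set $\{M_n\le t_n\}$ and prove the rate $\delta_n=M^{-1}(2t_n)-\vt_0$. This is the distance that $M$ needs to rise above the noise. Accordingly the estimator tends to be late, and they suggest a bootstrap correction, which they study by simulation.

We show that the delay can be calculated from the part of $M$ that is well above the noise. If $M(\vt_0+u)=u^pG(u)$ with a smooth factor $G$, then $\log M$ has a logarithmic singularity at $\vt_0$. On an interval to the right of $\vt_0$ its Chebyshev coefficients decay geometrically. The ratio of the decay determines $\vt_0$, whereas the unknown order $p$ is only a common factor and cancels. This leads to an estimator in closed form whose rate is better than $\delta_n$ by a power of $t_n$.

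A threshold estimator for locally stationary time series, with a rate of the same type as $\delta_n$, is due to \cite{VD}. For a regression function that leaves its baseline with order $q$, \cite{MBS} obtain the rate $n^{-1/(2q+1)}$ with a bandwidth depending on $q$. Up to logarithms this is also the best rate in \cite{HNS}. Faster rates are available when the order is known. \cite{Neumann} found the rate $n^{-2/(2q+3)}$ under a Lipschitz condition in deconvolution. For a known convolution kernel, \cite{GTZ} obtained $n^{-(1+\beta)/(2q+2\beta+1)}$ under smoothness $\beta$ and a nearly parametric rate under analyticity; see \cite{GJTZ} for adaptation to the smoothness. Jumps in a derivative of given order are treated by \cite{CR} and \cite{BH}, the latter with asymptotic normality and confidence sets. An unknown order has been considered in parametric regression by \cite{DJ}, and for the endpoint of a distribution by \cite{Hall}. We are not aware of earlier results that improve $\delta_n$ for a general objective function, or that reach the faster rates in nonparametric regression with an unknown real order.

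Several of our tools are borrowed. Locating a singularity from the decay of spectral coefficients is a classical numerical technique, see \cite{SSF}. Polynomials whose degree is logarithmic in the noise level are used for extrapolation by \cite{DT}. We select the scale by the method of \cite{Lepski}, in the form of intersecting intervals due to \cite{GN}. Our preliminary estimator in regression is a multiscale first detection time as in \cite{BD}. The lower bound for adaptation mixes over scales as in \cite{Spokoiny} and \cite{Armstrong}.

Section \ref{sec2} contains the general method, the main theorem and its optimality. Section \ref{sec3} treats the regression model and compares the rates. Section \ref{sec4} concludes, and all proofs are collected in the appendix.

\section{General estimation method}\label{sec2}

We work under the two conditions of \cite{HNS}. For some $\Delta\in(0,\frac12]$ with $\vt_0+\Delta\le1$,
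\begin{equation}\label{condM}
\begin{array}{l}
M \text{ is continuous and non-decreasing on } [0,1],\ M=0\text{ on }[0,\vt_0],\\
\text{and } M\text{ is strictly increasing on }(\vt_0,\vt_0+\Delta).
\end{array}
\end{equation}
Further, $M_n$ is a measurable process such that, for a known positive sequence $t_n\to0$,
\begin{equation}\label{condT}
\P(E_n)\to1,\qquad\text{where } E_n=\Big\{\sup_{\vt\in[0,1]}|M_n(\vt)-M(\vt)|\le t_n\Big\}.
\end{equation}
Let $\Phi_n(t)=\int_0^1I\{M_n(\vt)\le t\}\,d\vt$, and let $M^{-1}$ be the inverse of $M$ on $[\vt_0,\vt_0+\Delta]$. Their theorem states that $\hat\vt_n=\Phi_n(t_n)$ satisfies $\hat\vt_n-\vt_0=O_\P(\delta_n)$ with $\delta_n=M^{-1}(2t_n)-\vt_0$.

The gain from our correction depends on the regularity of $M$ at $\vt_0$. We measure it by one-sided expansions at this single point. A constant $L\ge3$ is fixed throughout. None of our estimators uses $L$ or $\Delta$.

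\begin{defin}\rm Let $G:[0,\Delta]\to\R$ be measurable with $c_0=G(0)\in[1/L,L]$. For $\beta>0$ we write $G\in\cH(\beta)$ if there are numbers $c_i\in[-L,L]$ with
$$\Big|G(u)-\sum_{0\le i<\beta}c_iu^i\Big|\le Lu^\beta,\qquad u\in[0,\Delta].$$
For $s\ge1$ we write $G\in\cG(s)$ if there are numbers $c_1,c_2,\dots$ with
$$\Big|G(u)-\sum_{0\le i<j}c_iu^i\Big|\le L\,(Lj^{s-1}u)^j,\qquad u\in[0,\Delta],\ j\ge1.$$
\end{defin}

For suitable $L$ and $\Delta$, a function with $G(0)>0$ lies in $\cH(\beta)$ if it is H\"older of order $\beta$, in $\cG(s)$ if it is Gevrey of order $s$, and in $\cG(1)$ if it is analytic at zero.

We first describe the correction at one scale. For $k\in\mathbb N$ and $\phi\in[0,\pi]$ put
$$w_k(\phi)=1+4k^2\sin^2\frac\phi2,\qquad H_k(z)=4k^2\sinh^2\frac z{2k},\qquad\|\eta\|_k=\frac k\pi\int_0^\pi|\eta(\phi)|\,d\phi.$$
For a preliminary value $a$, a scale $r>0$ and a function $F$ on $[0,\pi]$ define
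\begin{align}
S_j(F)&=-\frac j\pi\int_0^\pi\log F(\phi)\,\cos(j\phi)\,d\phi,\nonumber\\
T(a,r,k;F)&=a+r-rH_k\Big(\log\frac{S_k(F)}{S_{2k}(F)}\Big),\label{T}
\end{align}
with $T=a$ if the expression is undefined. One should think of $F$ as the objective function evaluated at $a+rw_k(\phi)$. The formula is exact for a power times the exponential of a polynomial, and it is stable uniformly in $k$ and $p$.

\begin{lemma}\label{lem-T}
Let $p\ge1$, $a-r\le\vt_0\le a$ and $u(\phi)=a-\vt_0+rw_k(\phi)$. Suppose that $\log F=p\log u+Q(u)+\eta$, where $Q$ is a polynomial of degree less than $k$ and $\|\eta\|_k\le1/100$. Then
$$|T(a,r,k;F)-\vt_0|\le500\,r\,\|\eta\|_k.$$
\end{lemma}

Next we combine the scales. The following \emph{selection rule} starts from $a$, a smallest scale $\rmin\ge0$ and an integer $N$. It uses the scales and degrees
\begin{equation}\label{scales}
\cR=\{2^{-j}N^{-2}: j\in\mathbb N_0\}\cap[\rmin,\infty),\qquad
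k(r)=\begin{cases}N,& r\ge e^{-\sqrt N},\\ \lceil 2N/\log(1/r)\rceil,& r<e^{-\sqrt N},\end{cases}
\end{equation}
and for each $r\in\cR$ a function $F_r$ and a tolerance $\tau_r>0$ on $[0,\pi]$. Let $T_r$ be the point of $[a-r,a]$ closest to $T(a,r,k(r);F_r)$, and set
$$\gamma(r)=\Big\|\frac{\tau_r}{(F_r-\tau_r)_+}\Big\|_{k(r)}\in(0,\infty],\qquad
\cI(r)=\{\vt\in[a-r,a]:|\vt-T_r|\le1000\,r\gamma(r)\}.$$
Intersect the intervals $\cI(r)$ one after another, beginning with the smallest scale. The rule returns the largest point of the last non-empty intersection. It returns $a$ if $\rmin=0$ or $\cR=\emptyset$.

Our estimator $\tilde\vt_n$ is the result of this rule for
\begin{gather*}
a=\hat\vt_n,\qquad \rmin=b_n\{\Phi_n(4t_n)-\Phi_n(t_n)\},\qquad N=\lceil\log(1/t_n)\rceil,\\
F_r=M_n(\hat\vt_n+rw_{k(r)}),\qquad\tau_r=t_n.
\end{gather*}
Here $M_n(x)=M_n(1)$ for $x>1$, and $b_n\in[1,N]$ is a deterministic sequence.

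\begin{theo}\label{main}
Assume (\ref{condM}) and (\ref{condT}). In (b)--(d) let $p>1$, and let $b_n\ge3p$ for large $n$.
\begin{itemize}
\item[(a)] With probability tending to one,
$$-2b_n\{M^{-1}(5t_n)-\vt_0\}\le\tilde\vt_n-\vt_0\le\delta_n.$$
\item[(b)] If $u\mapsto M(\vt_0+u)$ is regularly varying at $0+$ with index $p$ and $b_n$ is bounded, then $\tilde\vt_n-\vt_0=o_\P(\delta_n)$.
\item[(c)] If $M(\vt_0+u)=u^pG(u)$ on $[0,\Delta]$ with $G\in\cH(\beta)$, then
$$\tilde\vt_n-\vt_0=O_\P\big(t_n^{(1+\beta)/(p+\beta)}\big).$$
\item[(d)] If $M(\vt_0+u)=u^pG(u)$ on $[0,\Delta]$ with $G\in\cG(s)$, then
$$\tilde\vt_n-\vt_0=O_\P\big(t_n\{\log(1/t_n)\}^{(s+1)(p-1)}\big).$$
\end{itemize}
For large $n$ the bounds in (c) and (d) hold everywhere on $E_n$, with constants depending only on $p$, $L$, $\Delta$ and $\beta$ or $s$.
\end{theo}

In (c) and (d) we have $\delta_n\asymp t_n^{1/p}$, and $(1+\beta)/(p+\beta)>1/p$ for every $\beta>0$. With any sequence $b_n\to\infty$ a single estimator has these rates for all $p$, $\beta$ and $s$. With a constant $b_n=b$ a single estimator satisfies all four statements, the last three for all $p\in(1,b/3]$. The next theorem shows that no better rates can be derived from (\ref{condT}), even if all parameters are known.

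\begin{theo}\label{lower}
Fix $p>1$ and one of the classes in Theorem \ref{main}(c) or (d), and let $\psi_n$ be the corresponding rate. There is $c>0$ such that, for large $n$ and every real-valued map $\bar\vt$ on functions, one can find $M$ in this class satisfying (\ref{condM}) and a non-random $M_n$ with
$$\sup|M_n-M|\le t_n\qquad\text{and}\qquad|\bar\vt(M_n)-\vt_0|\ge c\,\psi_n.$$
If the class is defined only by $1\le G\le2$, the same holds with $\psi_n=t_n^{1/p}$.
\end{theo}

\begin{example}\rm
The objective function $M(\vt)=\exp\{(\vt-\vt_0)_+^2\}-1$ appears in \cite{HNS}. Even for $M_n=M$ one has $\hat\vt_n-\vt_0\sim t_n^{1/2}$. Here $p=2$ and $G$ is analytic, so the error of $\tilde\vt_n$ is $O(t_n\log^2(1/t_n))$ for every perturbation of size at most $t_n$.
\end{example}

\begin{rem}\rm
Part (a) shows that little is lost if $M$ has no regularity. In the regression applications of \cite{HNS} one has $\sup|M_n-M|=o_\P(t_n)$. We may then run our method with $2t_n/5$ in place of $t_n$, and for constant $b_n$ part (a) gives exactly their bound $O_\P(\delta_n)$. The restriction $p>1$ in the other parts is necessary. For $p\le1$ a shift by $t_n^{1/p}$ changes $(\vt-\vt_0)_+^p$ by at most $t_n$, so $\delta_n$ is already optimal.
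\end{rem}

\section{Gradual change point estimation}\label{sec3}

Let $Y_i=m(X_i)+\eps_i$, $i=1,\dots,n$, where the pairs $(X_i,\eps_i)$ are independent and identically distributed, $E[\eps_i\mid X_i]=0$, and $X_i$ has a density $f_X$ on $[0,1]$.

Theorem \ref{main} can be applied directly to the objective functions of \cite{HNS}. Their method (1) uses $n^{-1}\sum_iY_iI\{X_i\le\vt\}$, which satisfies (\ref{condT}) if $E[Y_1^2]<\infty$ and $\sqrt n\,t_n\to\infty$. For uniform design and $m(x)=(x-\vt_0)_+^q$ with any $q>0$, part (d) replaces their rate $t_n^{1/(q+1)}$ by $t_n(\log n)^{2q}$.

In this section we also use that partial sums fluctuate less over short intervals. This gives the optimal rates for regression, and it needs no smoothness of $f_X$. We assume
\begin{gather}
1/L\le f_X\le L,\qquad|m|\le L,\qquad E[\eps_1^4\mid X_1]\le L,\label{reg1}\\
m=0\text{ on }[0,\vt_0],\qquad m(\vt_0+u)=\pm u^qg(u)\text{ for }u\in[0,\Delta],\label{reg2}
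\end{gather}
where $\vt_0+\Delta\le1$. The sign, the real number $q>1/2$ and the function $g$ are unknown, and $g$ belongs to a class $\cF=\cH(\beta)$ or $\cF=\cG(s)$. Beyond $\vt_0+\Delta$ the function $m$ may be discontinuous, change sign or return to zero. We write $p=q+1$ and define the rates
\begin{align*}
\psi_n(\cH(\beta))&=n^{-\frac{1+\beta}{2q+2\beta+1}},&
\psi_n^*(\cH(\beta))&=\Big(\frac{\log\log n}n\Big)^{\frac{1+\beta}{2q+2\beta+1}},\\
\psi_n(\cG(s))&=\frac{(\log n)^{(s+1)(q-1/2)}}{\sqrt n},&
\psi_n^*(\cG(s))&=\begin{cases}\psi_n(\cG(1)),&s=1,\\ \psi_n(\cG(s))\sqrt{\log\log\log n},&s>1.\end{cases}
\end{align*}
We say that a statement holds uniformly if it is uniform over all models satisfying (\ref{reg1}) and (\ref{reg2}) with the given $q$ and $\cF$.

\subsection{Two methods to estimate the change point}

Let $h=1/\lceil\sqrt n\rceil$ and divide $(0,1]$ into the cells $A_l=((l-1)h,lh]$. Let $n_l$ be the number of covariates in $A_l$. Let $\bar Y$ equal the average of the corresponding responses on $A_l$, and zero on empty cells and outside $(0,1]$. We use
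$$M_n(x)=\int_{-\infty}^x\bar Y(y)\,dy,\qquad\hat v_l=\frac{nh}{n_l^2}\sum_{X_i\in A_l}Y_i^2,\qquad\hat v=\max_l\hat v_l,$$
with $\hat v_l=0$ for empty cells. Put $\ell_n=(\log n)^3$. A pair $x<y$ of points of the grid $\{0,h,\dots,1\}$ is called significant if
$$|M_n(y)-M_n(x)|>\ell_n\sqrt{(y-x)/n}.$$
The preliminary estimator $a$ is the smallest right endpoint of a significant pair. With the largest $x$ for which $(x,a)$ is significant we set $\rmin=(a-x)\log n$. If no pair is significant, both estimators below are set to one.

\subsubsection{Method (A): unknown smoothness}

Let $\tilde\vt_n^A$ be the result of the selection rule with these $a$ and $\rmin$, with $N=\lceil\log n\rceil$, and with
$$F_r=|M_n(a+rw_{k(r)})-M_n(a-r)|,\qquad\tau_r=8\,w_{k(r)}\sqrt{\frac{\hat v\,r\log(j+2)}n}\qquad\text{for }r=2^{-j}N^{-2}.$$
This estimator depends on the data only.

\begin{theo}\label{theoA}
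Under (\ref{reg1}) and (\ref{reg2}), for every $q>1/2$ and each of the classes $\cF$, uniformly
$$\tilde\vt_n^A-\vt_0=O_\P(\psi_n^*(\cF)).$$
If $s$ is known and the scales $2^{-j}N^{-s-1}$ are used instead of $2^{-j}N^{-2}$, the rate on $\cG(s)$ is $\psi_n(\cG(s))$.
\end{theo}

\subsubsection{Method (B): known smoothness}

Now let $\beta$ be given, while $q$ remains unknown. Then one scale suffices. Put $k=\lfloor\beta\rfloor+1$ and
$$\hat r=1\wedge\inf\big\{r\ge\rmin:|M_n(a+r)-M_n(a-r)|\ge n^{-1/2}r^{1/2-\beta}\big\}.$$
With $F=|M_n(a+\hat rw_k)-M_n(a-\hat r)|$ define
$$\tilde\vt_n^B=T(a,\hat r,k;F),\qquad\hat p=S_k(F)^2/S_{2k}(F),\qquad\hat\nu^2=\hat v_{a/h}.$$
For the limit distribution let $z_k>0$ solve $H_k(z_k)=1$, and set
\begin{align*}
\Psi_p(\phi)&=\frac{kH_k'(z_k)}{\pi p}\,\frac{e^{z_k}\cos(k\phi)-2e^{2z_k}\cos(2k\phi)}{w_k(\phi)^p},\\
V(p)&=\int_0^\pi\!\!\int_0^\pi\Psi_p(\phi)\Psi_p(\phi')\{1+w_k(\phi\wedge\phi')\}\,d\phi\,d\phi'.
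\end{align*}

\begin{theo}\label{theoB}
Assume (\ref{reg1}) and (\ref{reg2}) with $g\in\cH(\beta)$.
\begin{itemize}
\item[(a)] Uniformly, $\tilde\vt_n^B-\vt_0=O_\P(\psi_n(\cH(\beta)))$.
\item[(b)] Fix a model with $\vt_0>0$ and $g(u)=P(u)+o(u^\beta)$ as $u\downarrow0$ for some polynomial $P$. Let $f_X$ and $\sigma^2(x)=E[\eps_1^2\mid X_1=x]$ be continuous and positive at $\vt_0$. Then
$$\frac{\tilde\vt_n^B-\vt_0}{\hat r^{\,1+\beta}\,\hat\nu\,\sqrt{V(\hat p)}}\ \stackrel{d}{\longrightarrow}\ \mathcal N(0,1),$$
and the denominator divided by $\psi_n(\cH(\beta))$ converges in probability to a positive constant.
\end{itemize}
\end{theo}

Part (b) yields pointwise asymptotic confidence intervals without a bias estimate. For $\beta=1$ the additional condition on $g$ is differentiability at zero.

\subsection{Optimality}

\begin{theo}\label{reglower}
Let $X_1$ be uniform on $[0,1]$, let $\eps_1$ be standard normal and independent of $X_1$, and fix $q>1/2$. Below, $\bar\vt_n$ ranges over all estimators and $m$ over all functions satisfying (\ref{reg1}) and (\ref{reg2}) with $g\in\cF$.
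\begin{itemize}
\item[(a)] For each of the classes $\cF$ there is $c>0$ with
$$\liminf_{n\to\infty}\ \inf_{\bar\vt_n}\ \sup_m\ \P\big(|\bar\vt_n-\vt_0|\ge c\,\psi_n(\cF)\big)\ge\tfrac14.$$
\item[(b)] Let $\cF$ range over $\{\cH(\beta):\beta_1\le\beta\le\beta_2\}$ with $0<\beta_1<\beta_2$, or over $\{\cG(s):s_1\le s\le s_2\}$ with $1<s_1<s_2$. Then there is $c>0$ with
$$\liminf_{n\to\infty}\ \inf_{\bar\vt_n}\ \sup_\cF\ \sup_m\ \P\big(|\bar\vt_n-\vt_0|\ge c\,\psi_n^*(\cF)\big)\ge\tfrac14.$$
\end{itemize}
\end{theo}

Thus $\psi_n$ is the minimax rate, and it is the same whether or not $q$ is known. The iterated logarithms in Theorem \ref{theoA} cannot be reduced uniformly over an interval of smoothness indices.

\begin{rem}\rm
For a known kernel, \cite{GTZ} obtain the rate $n^{-1/2}(\log n)^{q-1/2}$ when the signal minus its jump is analytic across the change point. The class $\cG(1)$ imposes a condition on one side only, and Theorem \ref{reglower}(a) shows that the doubled exponent $2q-1$ is then necessary. For $q\le1/2$ a shift of $(x-\vt_0)_+^q$ by $\delta$ has squared $L^2$-distance $O(\delta^{2q+1}\log(1/\delta))$. In that range no estimator improves $n^{-1/(2q+1)}$ by a power of $n$, even in the Gaussian shift model.
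\end{rem}

\subsection{Examples of rates of convergence}

Table \ref{tab} compares the rates. Methods (1)--(5) are those of \cite{HNS}, with the entries of their Table 1 for $m(x)=(x-\vt_0)_+^q$, which omit slowly growing factors. This function belongs to the last column. Their methods (4) and (5) assume a Lipschitz factor and a known $q$. Method (B) needs only the first of these two assumptions.

\begin{table}[h]
\centering\small
\begin{tabular}{l|ccccc|cc}
&(1)&(2)&(3)&(4)&(5)&(B), $g$ Lipschitz&(A), $g$ analytic\\\hline\hline
$q=1$&$n^{-1/4}$&$n^{-1/6}$&$n^{-1/3}$&$n^{-1/8}$&$n^{-2/15}$&$n^{-2/5}$&$n^{-1/2}\log n$\\
$q=2$&$n^{-1/6}$&$n^{-1/10}$&$n^{-1/5}$&$n^{-1/12}$&$n^{-2/25}$&$n^{-2/7}$&$n^{-1/2}(\log n)^3$
\end{tabular}
\caption{\it Rates of the threshold methods (1)--(5) and of the extrapolation methods.}\label{tab}
\end{table}

\section{Concluding remarks}\label{sec4}

The rate $\delta_n$ is optimal if one only knows the size of the objective function near its largest minimizer. For orders $p>1$ regular variation already allows an improvement, and we have determined the optimal rates under H\"older, Gevrey and analytic expansions. Theorem \ref{main} uses the data only through (\ref{condT}), so it also applies to dependent observations and to two-sample objective functions whenever that condition holds. Our results are asymptotic. The numerical constants in the selection rule were chosen for simple proofs and are conservative. We have not studied their calibration or the finite sample behavior of the estimators.

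\appendix
\section{Proofs}

Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $p$, $L$, $\Delta$ and $\beta$ or $s$. Inequalities are claimed for large $n$. Since $\phi/\pi\le\sin(\phi/2)\le\phi/2$, we have for all $k$ and $\alpha>1/2$
\begin{equation}\label{wnorm}
\frac1{2^\alpha\pi}\le\|w_k^{-\alpha}\|_k\le\frac12\int_0^\infty(1+y^2)^{-\alpha}\,dy<\infty,
\end{equation}
where the lower bound comes from $\phi\le1/k$. We write $u_r=a-\vt_0+rw_{k(r)}$. If $a-r\le\vt_0\le a$, then
\begin{equation}\label{urange}
rw_{k(r)}\le u_r\le2rw_{k(r)}\le10\,k(r)^2r.
\end{equation}

\subsection{Proof of Lemma \ref{lem-T}}

Define $z>0$ by $rH_k(z)=a+r-\vt_0$. Then $z^2\le H_k(z)\le2$, and
$$u(\phi)=2k^2r\{\cosh(z/k)-\cos\phi\}=k^2r\,e^{z/k}\,|1-e^{-z/k+\mathrm i\phi}|^2.$$
Hence $\log u(\phi)$ equals a constant minus $2\sum_{j\ge1}j^{-1}e^{-jz/k}\cos(j\phi)$. The function $Q(u(\phi))$ is a cosine polynomial of degree less than $k$. By orthogonality, for $i=1,2$,
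\begin{equation}\label{xi}
S_{ik}(F)=p\,e^{-iz}(1+\xi_i),\qquad\xi_i=-\frac{ik\,e^{iz}}{\pi p}\int_0^\pi\eta(\phi)\cos(ik\phi)\,d\phi.
\end{equation}
From $z\le\sqrt2$ and $p\ge1$ we get $|\xi_1|\le4.2\|\eta\|_k\le0.042$ and $|\xi_2|\le34\|\eta\|_k\le0.34$. So $\hat z=\log(S_k(F)/S_{2k}(F))$ is defined, and
\begin{equation}\label{zhat}
\hat z-z=\log(1+\xi_1)-\log(1+\xi_2),\qquad T-\vt_0=r\{H_k(z)-H_k(\hat z)\}.
\end{equation}
The inequality $|\log(1+y)|\le|y|/(1-|y|)$ gives $|\hat z-z|\le56\|\eta\|_k$, and therefore $|\hat z|\le2$. On $[-2,2]$ we have $|H_k'(y)|=2k|\sinh(y/k)|\le2\sinh2<8$. The claim follows from (\ref{zhat}). \hfill$\Box$

\subsection{Auxiliary lemmas for the upper bounds}

The first lemma is a deterministic bound for the selection rule.

\begin{lemma}\label{lem-rule}
Let $p\ge1$, $\rmin>0$, $a-\rmin\le\vt_0\le a$ and $r^*\in\cR$. Suppose that for each $r\in\cR$ with $r\le r^*$ there are a function $\bar F_r>0$ with $|F_r-\bar F_r|\le\tau_r$ and a polynomial $Q_r$ of degree less than $k(r)$ with
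\begin{equation}\label{balance}
\|\log\bar F_r-p\log u_r-Q_r(u_r)\|_{k(r)}\le\|\tau_r/\bar F_r\|_{k(r)}.
\end{equation}
If $\bar F_{r^*}\ge4\tau_{r^*}$, the result of the rule is within $4000\,r^*\|\tau_{r^*}/\bar F_{r^*}\|_{k(r^*)}$ of $\vt_0$.
\end{lemma}

\textit{Proof.} We show that $\vt_0\in\cI(r)$ for $r\le r^*$. If $\gamma(r)\ge1/1000$, then $\cI(r)=[a-r,a]$ and this is clear. Otherwise $F_r>\tau_r$ almost everywhere, and $|\log F_r-\log\bar F_r|\le\tau_r/(F_r-\tau_r)$. Since $F_r-\tau_r\le\bar F_r$, the right side of (\ref{balance}) is at most $\gamma(r)$. So Lemma \ref{lem-T} applies with $\|\eta\|_{k(r)}\le2\gamma(r)$. Projection onto $[a-r,a]$ does not increase the distance to $\vt_0$, and hence $\vt_0\in\cI(r)$.

It follows that the intersection is still non-empty at $r^*$. Thus both $\vt_0$ and the result lie in $\cI(r^*)$, which has length at most $2000\,r^*\gamma(r^*)$. Finally $F_{r^*}-\tau_{r^*}\ge\bar F_{r^*}/2$, so that $\gamma(r^*)\le2\|\tau_{r^*}/\bar F_{r^*}\|_{k(r^*)}$. \hfill$\Box$

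\medskip
The second lemma explains the choice of $k(r)$. For the class $\cH(\beta)$ we call $r>0$ \emph{admissible} if $r\le e^{-N/(4p+4\beta)}$, and we put $B(r)=r^\beta+e^{-5N/4}$. For $\cG(s)$ we call $r$ admissible if $r\le c_*N^{-s-1}$ with $c_*=\min\{\Delta/20,\,1/(80e^2L^3)\}$, and we put $B(r)=e^{-5N/4}$.

\begin{lemma}\label{lem-approx}
Let $G\in\cH(\beta)$ or $G\in\cG(s)$, let $N$ be large, $r$ admissible and $k=k(r)$. Then $20k^2r\le\Delta$, and there are polynomials $P$ and $Q$ with $\deg Q<k$ such that on $[0,20k^2r]$
$$\frac1{2L}\le G\le2L,\qquad|P(u)|+|uP'(u)|\le C,\qquad|G-P|+|\log G-Q|\le\frac{CB(r)}k.$$
\end{lemma}

\textit{Proof.} We always have $k\le N$. For $\cH(\beta)$, admissibility implies $r<e^{-\sqrt N}$ and $k\le C$. This gives $20k^2r\le\Delta$ in both cases.

For $\cH(\beta)$ let $P(u)=\sum_{i<\beta}c_iu^i$ and put $s=1$. For $\cG(s)$ let $P(u)=\sum_{i<k}c_iu^i$; letting $u\downarrow0$ in the definition shows that $|c_i|\le L(Li^{s-1})^i$ for $i\ge1$. With $\varrho=1/(4L^3k^{s-1})$ the coefficients of $P$ satisfy $|c_i|\varrho^i\le L(4L^2)^{-i}$ in both cases. Hence $|P-c_0|\le c_0/3$ on the complex disc of radius $\varrho$. On this disc $\log(P/c_0)$ is holomorphic and bounded by $1/2$. Let $Q$ be the Taylor polynomial of $\log P$ of degree $k-1$. By Cauchy's estimates,
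\begin{equation}\label{logP}
|\log P(u)-Q(u)|\le(u/\varrho)^k,\qquad|P(u)|+|uP'(u)|\le C,\qquad0\le u\le\varrho/2.
\end{equation}
Now let $u\le20k^2r$, so that $u/\varrho\le80L^3N^{s+1}r$. If $r\ge e^{-\sqrt N}$, the class is $\cG(s)$, $k=N$ and $u/\varrho\le e^{-2}$. If $r<e^{-\sqrt N}$, then $u/\varrho\le r^{3/4}$ and $r^k\le e^{-2N}$. In both cases $u\le\varrho/2$ and
$$k\,(u/\varrho)^k\le Ne^{-3N/2}\le e^{-5N/4}.$$
Moreover $|G-P|\le L(u/\varrho)^k$ for $\cG(s)$, and $|G-P|\le Cr^\beta$ with $k\le C$ for $\cH(\beta)$. Since $2c_0/3\le P\le4c_0/3$, we obtain the bounds on $G$ and $|\log G-\log P|\le C|G-P|$. Together with (\ref{logP}) this proves the lemma. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

We argue on $E_n$, where $\{M\le t-t_n\}\subset\{M_n\le t\}\subset\{M\le t+t_n\}$ for every $t$. Taking $t=t_n$ and $t=4t_n$ gives
\begin{equation}\label{pilot}
0\le\hat\vt_n-\vt_0\le\delta_n,\qquad M^{-1}(3t_n)-M^{-1}(2t_n)\le\frac{\rmin}{b_n}\le M^{-1}(5t_n)-\vt_0.
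\end{equation}

(a) Either $\tilde\vt_n=\hat\vt_n$, or $\tilde\vt_n\in\cI(\min\cR)$ with $\min\cR<2\rmin$. Hence $\hat\vt_n-2\rmin\le\tilde\vt_n\le\hat\vt_n$, and (\ref{pilot}) gives the claim.

In the remaining parts $M^{-1}(t)-\vt_0$ is regularly varying at $0+$ with index $1/p$ \citep[Theorem 1.5.12]{BGT}. In (c) and (d) it equals $(t/c_0)^{1/p}(1+o(1))$ uniformly over the class. Since $(3/2)^{1/p}-1>1/(3p)$ and $b_n\ge3p$, (\ref{pilot}) yields
\begin{equation}\label{rminbound}
\delta_n\le\rmin\le Cb_n\delta_n.
\end{equation}
In particular $a-\rmin\le\vt_0\le a$. We apply Lemma \ref{lem-rule} with $\bar F_r=M(\vt_0+u_r)$.

(b) Fix a large $K$, and let $r^*$ be the number $2^{-j}N^{-2}$ in $(K\delta_n,2K\delta_n]$. Because $\delta_n=t_n^{1/p+o(1)}$, it exists, and $k(r)\le2p+2$ for $r\le r^*$. By (\ref{rminbound}) it belongs to $\cR$. For $r\in\cR$ with $r\le r^*$, the ratio $u_r/\delta_n$ stays in a compact subset of $(0,\infty)$. The convergence in the definition of regular variation is uniform on such sets \citep[Theorem 1.2.1]{BGT}, so uniformly
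$$\bar F_r=2t_n(u_r/\delta_n)^p(1+o(1)).$$
With a suitable constant $Q_r$ the left side of (\ref{balance}) tends to zero. By (\ref{wnorm}) and (\ref{urange}) the right side is at least $cK^{-p}$. Further $\bar F_{r^*}\ge t_nK^pw_{k(r^*)}^p\ge4t_n$. Lemma \ref{lem-rule} and (\ref{wnorm}) give $|\tilde\vt_n-\vt_0|\le CK^{1-p}\delta_n$ for large $n$, with $C$ depending only on $p$. As $K$ is arbitrary and $p>1$, part (b) follows.

(c), (d) Let $r^*$ be the largest number $2^{-j}N^{-2}$ not exceeding $c't_n^{1/(p+\beta)}$ in case (c), where $c'>0$ is small, and not exceeding $c_*N^{-s-1}$ in case (d). It is at least half of that bound. It lies in $\cR$ because $\rmin\le CNt_n^{1/p}$. All $r\le r^*$ are admissible. By Lemma \ref{lem-approx}, (\ref{wnorm}) and (\ref{urange}), the left side of (\ref{balance}) is at most $CB(r)$, while
$$\|t_n/\bar F_r\|_{k(r)}\asymp t_nr^{-p}.$$
We have $e^{-5N/4}=o(t_n)$, and in case (c) also $r^\beta\le(c')^{p+\beta}t_nr^{-p}$. So (\ref{balance}) holds if $c'$ is small enough. Finally $\bar F_{r^*}\ge(r^*)^p/(2L)\ge4t_n$. Lemma \ref{lem-rule} gives
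$$|\tilde\vt_n-\vt_0|\le Ct_n(r^*)^{1-p},$$
which is the asserted rate in both cases. \hfill$\Box$

\subsection{Auxiliary lemma for the lower bounds and proof of Theorem \ref{lower}}

Fix $\alpha>1/2$ and $R=\lceil2\alpha\rceil$. The functions
$$\chi(y)=\Big(\frac{\sin\sqrt y}{\sqrt y}\Big)^{2R},\qquad\zeta(y)=\frac{1-\chi(y)}y$$
are entire, and $0\le\chi(y)\le\min(1,y^{-R})$ for $y>0$. For $0<\delta\le r\le1$ put
$$G_{\delta,r}(u)=\Big\{1+\frac\delta r\,\zeta\Big(\frac ur\Big)\Big\}^\alpha,\qquad u\ge0.$$
Let $\mu_0(x)=(x-\frac14)_+^\alpha$. Let $\mu_{\delta,r}$ vanish on $[0,\frac14+\delta]$, and for $u\ge0$ let
\begin{equation}\label{mu}
\mu_{\delta,r}(\tfrac14+\delta+u)=u^\alpha G_{\delta,r}(u)=\{u+\delta-\delta\chi(u/r)\}^\alpha.
\end{equation}
The change points of $\mu_0$ and $\mu_{\delta,r}$ differ by $\delta$. The constant factor $1$ of $\mu_0$ lies in all our classes.

\begin{lemma}\label{lem-alt}
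There are constants $c,C,K>0$, depending only on $\alpha$ and on upper bounds for $\beta$ and $s$, with the following properties.
\begin{itemize}
\item[(i)] For $y>0$ we have $0\le(\mu_0-\mu_{\delta,r})(\frac14+y)\le C\delta y^{\alpha-1}(1+y/r)^{-R}$.
\item[(ii)] If $\delta\le cr$, then $1\le G_{\delta,r}\le2$, and (\ref{mu}) is strictly increasing in $u$.
\item[(iii)] If $\delta\le cr^{1+\beta}$, then $G_{\delta,r}\in\cH(\beta)$.
\item[(iv)] If $\Lambda\ge K$, $r\ge K\Lambda^{-s-1}$ and $\delta\le re^{-\Lambda}$, then $G_{\delta,r}\in\cG(s)$.
\end{itemize}
\end{lemma}

\textit{Proof.} (i) For $y\le\delta$ the difference is $y^\alpha\le\delta y^{\alpha-1}$, and $y/r\le1$. For $y=u+\delta$ with $u>0$ it is
$$y^\alpha-\{y-\delta\chi(u/r)\}^\alpha\le(\alpha\vee1)\,\delta\,\chi(u/r)\,y^{\alpha-1},$$
and $1+y/r\le2(1+u/r)$.

(ii) On $[0,\infty)$ the functions $\zeta\ge0$ and $\chi'$ are bounded.

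For the other parts let $y\in\mathbb C$ have distance at most $D$ from $[0,\infty)$. Then $|\mathrm{Im}\sqrt y|^2=(|y|-\mathrm{Re}\,y)/2\le D$. From $|\sin\omega/\omega|\le e^{|\mathrm{Im}\,\omega|}$ we get $|\chi(y)|\le e^{2R\sqrt D}$, and hence $|\zeta(y)|\le C_1e^{2R\sqrt D}$. If $C_1(\delta/r)e^{2R\sqrt D}\le1/2$, then $G_{\delta,r}$ is holomorphic in the $rD$-neighborhood of $[0,\infty)$, and Cauchy's estimates give
\begin{equation}\label{cauchy}
\sup_{u\ge0}\frac{|(G_{\delta,r}-1)^{(j)}(u)|}{j!}\le C\,\frac\delta r\,e^{2R\sqrt D}\,(rD)^{-j},\qquad j\ge0.
\end{equation}

(iii) Take $D=1$, and let $l$ be the largest integer below $\beta$. The Taylor coefficients of $G_{\delta,r}-1$ up to order $l$ are at most $Cc$ in absolute value. By (\ref{cauchy}) for $j=l$ and $j=l+1$, the remainder is at most
$$C\frac\delta r\min\{(u/r)^l,(u/r)^{l+1}\}\le C\frac\delta r(u/r)^\beta\le Cc\,u^\beta.$$
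It remains to choose $c$ small.

(iv) Take $D=(\Lambda/4R)^2$, which is allowed for large $K$. The right side of (\ref{cauchy}) is at most $Ce^{-\Lambda/2}(16R^2\Lambda^{s-1}/K)^j$. We use $\Lambda^xe^{-\Lambda/4}\le(4x)^x$ with $x=(s-1)j$ and $0^0=1$. This gives the bound $Ce^{-\Lambda/4}(Cj^{s-1}/K)^j$, which is at most $\frac12j^{(s-1)j}$ for large $K$. Taylor's theorem completes the proof. \hfill$\Box$

\medskip
\textit{Proof of Theorem \ref{lower}.} Let $\alpha=p$ and $\delta=c't_nr^{1-p}$ with a small $c'>0$. By (i) we have $\sup|\mu_0-\mu_{\delta,r}|\le C\delta r^{p-1}\le t_n$. For $\cH(\beta)$ choose $r=t_n^{1/(p+\beta)}$, so that $\delta=c'r^{1+\beta}$. For $\cG(s)$ choose $\Lambda=N/2$ and $r=K\Lambda^{-s-1}$, so that $\delta\le re^{-\Lambda}$. For the last class choose $r=t_n^{1/p}$, so that $\delta=c'r$. In each case $\delta\asymp\psi_n$. By (ii)--(iv), both $\mu_0$ and $\mu_{\delta,r}$ belong to the class and satisfy (\ref{condM}). Both are within $t_n$ of $M_n=\mu_0$, and $\bar\vt(\mu_0)$ misses one of the two change points by at least $\delta/2$. \hfill$\Box$

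\subsection{Auxiliary results for the regression model}

The estimators do not change if all $Y_i$ change sign, so we take the plus sign in (\ref{reg2}). Write $M_n=\bar M_n+Z_n$, where $\bar M_n$ and $Z_n$ are formed from the $m(X_i)$ and the $\eps_i$ in the same way as $M_n$ from the $Y_i$. Let $x_0$ be the last grid point in $[0,\vt_0]$, so that $\bar M_n=0$ on $(-\infty,x_0]$. Put $\rho_n=(\ell_n^2/n)^{1/(2q+1)}$. Since $q>1/2$, the ratio $\rho_n/h$ grows at least like a positive power of $n$.

We have $\int_0^uy^qg(y)\,dy=u^pG(u)/p$ with $G(u)=p\int_0^1y^qg(uy)\,dy$. Integrating the expansion of $g$ shows that $G$ lies in the same class as $g$, with the same $c_0$. Let $h\le u\le\Delta/2$, and let $P$ be a polynomial with $|P(y)|+|yP'(y)|\le C$ on $[0,2u]$. If no cell is empty, then
\begin{equation}\label{binning}
\Big|\bar M_n(\vt_0+u)-\frac{u^pG(u)}p\Big|\le Cu^p\Big(\frac hu+\sup_{[0,2u]}|g-P|\Big).
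\end{equation}
Indeed, each cell contributes at most $h$ times the oscillation of $m$ on it. The cells involved have total length at most $3u$ and end at or before $\vt_0+2u$. Now split $m(\vt_0+y)$ into $y_+^qP(y)$, whose total variation up to $2u$ is at most $Cu^q$, and a remainder bounded by $(2u)^q\sup_{[0,2u]}|g-P|$.

By Chernoff's inequality, with probability tending to one,
\begin{equation}\label{design}
\max_l\Big|\frac{n_l}{n\P(X_1\in A_l)}-1\Big|\le\frac1{\log n}.
\end{equation}
In the proofs of the upper bounds we condition on covariates satisfying (\ref{design}). Then $n_l\asymp nh$, and the errors are independent and centered.

\begin{lemma}\label{lem-noise}
The following statements hold uniformly.
\begin{itemize}
\item[(i)] With probability tending to one, $|Z_n(y)-Z_n(x)|\le2\ell_n\sqrt{(y-x)/n}$ for all $x<y$.
\item[(ii)] With probability tending to one, $0<a-\vt_0\le C\rho_n$ and $\rmin\asymp\rho_n\log n$. In particular $0\le a-x_0=o(\rmin)$.
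\item[(iii)] We have $\hat v=O_\P(1)$ and $\P(\hat v\ge c)\to1$.
\item[(iv)] For each $j_0\in\mathbb N$, with probability at least $1-4/j_0-o(1)$,
$$|Z_n(a+rw_{k(r)})-Z_n(a-r)|\le\tau_r\qquad\text{for all }r=2^{-j}N^{-2}\in\cR\text{ with }j\ge j_0.$$
\end{itemize}
\end{lemma}

\textit{Proof.} Let $\kappa_n=n^{1/4}\log n$. Let $Z_n'$ be formed from the conditionally centered versions of $\eps_iI\{|\eps_i|\le\kappa_n\}$. The probability that some $|\eps_i|$ exceeds $\kappa_n$ is at most $L/(\log n)^4$, and the centering terms are at most $L\kappa_n^{-3}$. So with probability tending to one,
\begin{equation}\label{trunc}
Z_n-Z_n'\text{ is Lipschitz with constant }Ln^{-3/4}.
\end{equation}

(i) For grid points $x<y$, the increment of $Z_n'$ is a sum of independent centered terms with total variance at most $C(y-x)/n$. Each term is bounded by $C\kappa_n/n\le C\log n\,\sqrt{(y-x)/n}$. By Bernstein's inequality, the increment exceeds $\frac14\ell_n\sqrt{(y-x)/n}$ in absolute value with probability at most $2e^{-c(\log n)^2}$. There are $O(n)$ pairs. With (\ref{trunc}) we obtain, with probability tending to one,
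\begin{equation}\label{gridnoise}
|Z_n(y)-Z_n(x)|\le\tfrac12\ell_n\sqrt{(y-x)/n}\qquad\text{for all grid points }x<y.
\end{equation}
A general interval consists of a grid interval and at most two parts of cells. As $Z_n$ is linear on cells and constant on either side of $[0,1]$, (i) follows.

(ii) Assume (\ref{gridnoise}). Note that $\ell_n/\sqrt n=\rho_n^{q+1/2}$, and that $1/(2L)\le g\le2L$ near zero, uniformly. No pair with $y\le\vt_0$ is significant, so $a>\vt_0$. For a constant $K\ge1$ let $y$ be the first grid point after $\vt_0+K\rho_n$. Then
$$\bar M_n(y)-\bar M_n(x_0)\ge c(K\rho_n)^{q+1},\qquad\ell_n\sqrt{(y-x_0)/n}\le\sqrt{2K}\,\rho_n^{q+1}.$$
So $(x_0,y)$ is significant if $K$ is large, and $a\le\vt_0+C\rho_n$. If $(a-d,a)$ is any significant pair, then
$$\tfrac12\rho_n^{q+1/2}\sqrt d\le|\bar M_n(a)-\bar M_n(a-d)|\le C\rho_n^q\min(d,\rho_n).$$
This forces $d\asymp\rho_n$.

(iii) Let $v_l$ be the conditional mean of $\hat v_l$ and $v=\max_lv_l$. Then $v\le C$. Also $v\ge c$, because $m^2\ge c$ on an interval of fixed length. The conditional variance of $\hat v_l$ is at most $C/(nh)\le Ch$. Chebyshev's inequality and a union bound over the $1/h$ cells give $\P(\hat v>v+K)\le C/K^2$ for all $K>0$. Chebyshev's inequality at a cell with $v_l=v$ gives $\P(\hat v\ge0.9\,v)\to1$.

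(iv) Fix $r=2^{-j}N^{-2}\ge\rho_n$, and put $\lambda=\sqrt{\log(j+2)}$ and $\theta=\lambda\sqrt{n/(vr)}$. Then $\theta\kappa_n/n\to0$ uniformly in such $r$, because $q>1/2$. The increment of $Z_n'$ over a cell has variance at most $vh/n$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\exp\big\{\pm\theta(Z_n'(x)-Z_n'(x_0))-\theta^2v|x-x_0|/n\big\}$$
is a supermartingale as $x$ moves through the grid away from $x_0$ in either direction. Apply the maximal inequality at the level $e^{2\lambda^2}$ to these four supermartingales. With probability at least $1-4(j+2)^{-2}$ we get
$$|Z_n'(x)-Z_n'(x_0)|\le\lambda\sqrt{vr/n}\,\big(2+|x-x_0|/r\big)$$
for all grid points $x$, and by interpolation for all real $x$. If $r\in\cR$ and the event in (ii) occurs, then $r\ge\rho_n$ and $0\le a-x_0\le r$. Hence, for all $w\ge1$,
$$|Z_n'(a+rw)-Z_n'(a-r)|\le(6+w)\lambda\sqrt{vr/n}\le7w\lambda\sqrt{vr/n}.$$
By (\ref{trunc}), passing to $Z_n$ adds $o(w\sqrt{r/n})$. The claim follows from $8\sqrt{0.9}>7$ and $\sum_{j\ge j_0}4(j+2)^{-2}\le4/j_0$. \hfill$\Box$

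\subsection{Proof of Theorem \ref{theoA}}

Fix $j_0$ and $K$. We argue on the intersection of the events in Lemma \ref{lem-noise}(ii) and (iv) with $\{c\le\hat v\le K\}$. For large $j_0$, $K$ and $n$ its probability is arbitrarily close to one. Write $\lambda_r=\sqrt{\log(j+2)}$ for $r=2^{-j}N^{-2}$. Let $r^*$ be the largest number of this form not exceeding
$$c'\Big(\frac{\log\log n}n\Big)^{1/(2q+2\beta+1)}\quad\text{for }\cH(\beta),\qquad\min(c_*,2^{-j_0})\,N^{-s-1}\quad\text{for }\cG(s),$$
where $c'>0$ is small. Then $r^*\in\cR$. Every $r\in\cR$ with $r\le r^*$ is admissible and has index $j\ge j_0$. For such $r$ put $\bar F_r=\bar M_n(\vt_0+u_r)$.

Apply Lemma \ref{lem-approx} to $g$ to obtain the polynomial $P$ in (\ref{binning}), and to $G$ to obtain $Q$. With (\ref{urange}) this shows that $\bar F_r\asymp(rw_{k(r)})^p$. As $\bar M_n(a-r)=0$, we have $|F_r-\bar F_r|\le\tau_r$. With $Q_r=Q-\log p$, and with (\ref{wnorm}) for $\alpha=1$ and $\alpha=q$, we further get
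\begin{align*}
\|\log\bar F_r-p\log u_r-Q_r(u_r)\|_{k(r)}&\le C\{h/r+B(r)\},\\
\|\tau_r/\bar F_r\|_{k(r)}&\asymp\sqrt{\hat v}\,\lambda_r\,n^{-1/2}r^{-q-1/2}.
\end{align*}
The terms $h/r$ and $e^{-5N/4}$ are $o(n^{-1/2}r^{-q-1/2})$, because $r\le N^{-2}$ and $q>1/2$. For $\cH(\beta)$ all scales under consideration have $\lambda_r^2\asymp\log\log n$, and
$$r^\beta\le(c')^{q+\beta+1/2}\sqrt{\log\log n}\;n^{-1/2}r^{-q-1/2}.$$
So (\ref{balance}) holds if $c'$ is small. Also $\sup_\phi\tau_{r^*}/\bar F_{r^*}\to0$. Lemma \ref{lem-rule} yields
$$|\tilde\vt_n^A-\vt_0|\le C\sqrt K\,\lambda_{r^*}\,n^{-1/2}(r^*)^{1/2-q}.$$
For fixed $j_0$, $\lambda_{r^*}^2$ is of order $\log\log n$ for $\cH(\beta)$, of order $\log\log\log n$ for $\cG(s)$ with $s>1$, and bounded for $\cG(1)$. This gives the rate $\psi_n^*(\cF)$.

With the scales $2^{-j}N^{-s-1}$ the proofs of Lemmas \ref{lem-rule} and \ref{lem-noise} and the argument above are unchanged. For $\cG(s)$ the index of $r^*$ is then bounded, which gives the rate $\psi_n(\cG(s))$. \hfill$\Box$

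\subsection{Proof of Theorem \ref{theoB}}

Define $r_n=\{p^2/(c_0^2n)\}^{1/(2q+2\beta+1)}$, so that $c_0r_n^p/p=n^{-1/2}r_n^{1/2-\beta}$. By (\ref{binning}) and Lemma \ref{lem-noise}(i),(ii), with probability tending to one we have $\rmin=o(r_n)$ and
$$\frac{|M_n(a+r)-M_n(a-r)|}{n^{-1/2}r^{1/2-\beta}}=\Big(\frac r{r_n}\Big)^{q+\beta+1/2}(1+o(1))+O(\ell_nr_n^\beta)$$
uniformly in $r\in[\rmin,2r_n]$. Hence $\hat r/r_n\to1$ in probability, uniformly.

(a) Let $u=a-\vt_0+\hat rw_k$ and $\bar F=\bar M_n(\vt_0+u)$. Let $P_G$ be the polynomial in the expansion of $G$, and let $Q+\log p$ be the Taylor polynomial of $\log P_G$ of degree $k-1$. We have $k>\beta$, and $h/r_n=o(r_n^\beta)$ because $q>1/2$. The bound (\ref{logP}) holds for this fixed $k$ as well. Together with (\ref{binning}) it gives, uniformly in $\phi$,
\begin{equation}\label{biasB}
\log\bar F-p\log u-Q(u)=O_\P(r_n^\beta),\qquad\bar F=n^{-1/2}r_n^{1/2-\beta}w_k^p\,(1+o_\P(1)).
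\end{equation}
Put $W_n(y)=\sqrt{n/r_n}\,\{Z_n(x_0+r_ny)-Z_n(x_0)\}$. By Kolmogorov's inequality, the supremum of $|W_n|$ over any compact interval is $O_\P(1)$. Therefore, uniformly in $\phi$,
\begin{equation}\label{noiseB}
\frac{\log F-\log\bar F}{r_n^\beta}=w_k^{-p}\Big\{W_n\Big(\frac{a-x_0+\hat rw_k}{r_n}\Big)-W_n\Big(\frac{a-x_0-\hat r}{r_n}\Big)\Big\}+o_\P(1).
\end{equation}
So $\eta=\log F-p\log u-Q(u)$ satisfies $\|\eta\|_k=O_\P(r_n^\beta)$. Lemma \ref{lem-T} gives $\tilde\vt_n^B-\vt_0=O_\P(r_n^{1+\beta})$.

(b) Now use the expansions of $g$ and $G$ with remainder $o(u^\beta)$. Then the first expression in (\ref{biasB}) is $o_\P(r_n^\beta)$. Let $\nu^2=\sigma^2(\vt_0)/f_X(\vt_0)$. The process $W_n$ is polygonal, with independent centered increments over steps of length $h/r_n\to0$. On compact intervals these increments have variances $(\nu^2+o(1))h/r_n$ and fourth moments $O((h/r_n)^2)$, by (\ref{design}) and continuity. So Lindeberg's condition holds. Under this condition the polygonal partial sum processes of a row-wise independent centered array, with time measured by variance, converge weakly to Brownian motion \citep{Prokhorov}. Hence $W_n$ converges weakly, uniformly on compacts, to $\nu W$, where $W$ is a two-sided Brownian motion.

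The two arguments of $W_n$ in (\ref{noiseB}) converge uniformly in probability to $w_k$ and $-1$. It follows that $r_n^{-\beta}\eta$ converges weakly in $C[0,\pi]$ to $\nu w_k^{-p}\{W(w_k)-W(-1)\}$. In the notation of the proof of Lemma \ref{lem-T} we have $H_k(z)=1+(a-\vt_0)/\hat r$, so $z\to z_k$ in probability. Linearizing (\ref{zhat}) and inserting (\ref{xi}) gives
$$\frac{\tilde\vt_n^B-\vt_0}{r_n^{1+\beta}}=H_k'(z_k)\,\frac{\xi_2-\xi_1}{r_n^\beta}+o_\P(1)\ \stackrel{d}{\longrightarrow}\ \nu\int_0^\pi\Psi_p(\phi)\{W(w_k(\phi))-W(-1)\}\,d\phi.$$
The limit is $\mathcal N(0,\nu^2V(p))$. We have
$$V(p)=\int_{-1}^\infty\Big(\int_0^\pi\Psi_p(\phi)I\{w_k(\phi)\ge y\}\,d\phi\Big)^2dy>0,$$
because $w_k$ is strictly increasing and $\Psi_p$ is continuous and not identically zero.

By (\ref{xi}), $\hat p=p(1+\xi_1)^2/(1+\xi_2)\to p$ in probability, and $V$ is continuous. Finally, on the $O(\rho_n/h)$ cells within distance $C\rho_n$ of $\vt_0$, the conditional means of $\hat v_l$ tend uniformly to $\nu^2$ and the variances are $O(h)$. Chebyshev's inequality, a union bound and Lemma \ref{lem-noise}(ii) give $\hat\nu^2\to\nu^2$ in probability. Slutsky's lemma completes the proof. \hfill$\Box$

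\subsection{Proof of Theorem \ref{reglower}}

We use Lemma \ref{lem-alt} with $\alpha=q$. In part (a) put $\Gamma=1$. In part (b) put $\Gamma=\log\log n$ for the classes $\cH(\beta)$ and $\Gamma=\log\log\log n$ for the classes $\cG(s)$. With $\Lambda=(\log n)/4$ and a small $c'>0$, assign to each class the numbers
$$r=\begin{cases}(\Gamma/n)^{1/(2q+2\beta+1)}&\text{for }\cH(\beta),\\ K\Lambda^{-s-1}&\text{for }\cG(s),\end{cases}\qquad\delta=c'\sqrt{\Gamma/n}\;r^{1/2-q}.$$
By Lemma \ref{lem-alt}(iii),(iv), the regression function $\mu_{\delta,r}$ belongs to the model with this class. Moreover $\delta\asymp\psi_n(\cF)$ in part (a), and $\delta\asymp\psi_n^*(\cF)$ uniformly in $\cF$ in part (b).

In part (a) take $J=1$ and let $(\delta_1,r_1)$ be this pair. In part (b), $r$ depends continuously on the smoothness index, and we choose $J$ classes whose pairs $(\delta_i,r_i)$ satisfy $r_{i+1}=2r_i$. This is possible with $J\asymp\log n$ for $\cH(\beta)$ and $J\asymp\log\log n$ for $\cG(s)$, so that $\Gamma\sim\log J$.

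Let $D_i=\mu_0-\mu_{\delta_i,r_i}\in[0,1]$. Since $0<2q-1<R$, Lemma \ref{lem-alt}(i) gives for $i\le j$
$$n\int_0^1D_iD_j\,dx\le Cn\delta_i\delta_j\int_0^\infty\frac{y^{2q-2}\,dy}{(1+y/r_i)^R}\le C(c')^2\,\Gamma\,2^{-(q-1/2)(j-i)}.$$
Let $\P_0$ and $\P_i$ be the laws of the sample under $\mu_0$ and $\mu_{\delta_i,r_i}$. Put $\mathcal L_i=d\P_i/d\P_0$ and $\bar{\mathcal L}=J^{-1}\sum_i\mathcal L_i$. For normal errors,
$$E_0[\mathcal L_i\mathcal L_j]=\Big(\int_0^1e^{D_iD_j}\,dx\Big)^n\le\exp\Big(2n\int_0^1D_iD_j\,dx\Big).$$
In part (a) this is at most $2$ if $c'$ is small. In part (b), for small $c'$, it is at most $\exp\{\frac12\,2^{-(q-1/2)|i-j|}\log J\}$. Then the pairs with $|i-j|\le J^{1/4}$ contribute at most $3J^{-1/4}$ to $E_0[\bar{\mathcal L}^2]$, and the other pairs contribute at most $1+o(1)$. So $E_0[\bar{\mathcal L}^2]\le2$ in both parts, and the total variation distance between $\P_0$ and $J^{-1}\sum_i\P_i$ is at most $1/2$.

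Suppose that an estimator satisfied
$$\P_0\big(|\bar\vt_n-\tfrac14|\ge\delta_i/2\big)<\tfrac14\quad\text{and}\quad\P_i\big(|\bar\vt_n-\tfrac14-\delta_i|\ge\delta_i/2\big)<\tfrac14\qquad\text{for all }i.$$
Then the event $\{|\bar\vt_n-\frac14|<\min_i\delta_i/2\}$ would have probability greater than $3/4$ under $\P_0$ and less than $1/4$ under every $\P_i$. This contradicts the bound on the total variation distance. Since $\mu_0$ belongs to every class, both assertions follow. \hfill$\Box$

\begin{thebibliography}{99}\small

\bibitem[Armstrong(2015)]{Armstrong} Armstrong, T. (2015). Adaptive testing on a regression function at a point. {\it Ann.\ Statist.} 43, 2086--2101.

\bibitem[Bastian and Dette(2025)]{BD} Bastian, P. and Dette, H. (2025). Multiscale detection of practically significant changes in a gradually varying time series. arXiv:2504.15872.

\bibitem[Bengs and Holzmann(2019)]{BH} Bengs, V. and Holzmann, H. (2019). Adaptive confidence sets for kink estimation. {\it Electron.\ J.\ Stat.} 13, 1523--1579.

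\bibitem[Bingham et al.(1987)]{BGT} Bingham, N.\,H., Goldie, C.\,M. and Teugels, J.\,L. (1987). {\it Regular Variation.} Cambridge University Press.

\bibitem[Cheng and Raimondo(2008)]{CR} Cheng, M.-Y. and Raimondo, M. (2008). Kernel methods for optimal change-points estimation in derivatives. {\it J.\ Comput.\ Graph.\ Statist.} 17, 56--75.

\bibitem[Demanet and Townsend(2019)]{DT} Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. {\it Found.\ Comput.\ Math.} 19, 297--331.

\bibitem[D\"oring and Jensen(2015)]{DJ} D\"oring, M. and Jensen, U. (2015). Smooth change point estimation in regression models with random design. {\it Ann.\ Inst.\ Statist.\ Math.} 67, 595--619.

\bibitem[Goldenshluger et al.(2008)]{GJTZ} Goldenshluger, A., Juditsky, A., Tsybakov, A. and Zeevi, A. (2008). Change-point estimation from indirect observations. 1. Minimax complexity; 2. Adaptation. {\it Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} 44, 787--818 and 819--836.

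\bibitem[Goldenshluger and Nemirovski(1997)]{GN} Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. {\it Math.\ Methods Statist.} 6, 135--170.

\bibitem[Goldenshluger et al.(2006)]{GTZ} Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. {\it Ann.\ Statist.} 34, 350--372.

\bibitem[Hall(1982)]{Hall} Hall, P. (1982). On estimating the endpoint of a distribution. {\it Ann.\ Statist.} 10, 556--568.

\bibitem[Hu\v{s}kov\'a et al.(2026)]{HNS} Hu\v{s}kov\'a, M., Neumeyer, N. and Selk, L. (2026). Analysis of gradual changes in nonparametric regression based on a new optimization method in the non-unique case. arXiv:2606.30864.

\bibitem[Lepski(1990)]{Lepski} Lepski, O.\,V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab.\ Appl.} 35, 454--466.

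\bibitem[Mallik et al.(2013)]{MBS} Mallik, A., Banerjee, M. and Sen, B. (2013). Asymptotics for $p$-value based threshold estimation in regression settings. {\it Electron.\ J.\ Stat.} 7, 2477--2515.

\bibitem[Neumann(1997)]{Neumann} Neumann, M.\,H. (1997). Optimal change-point estimation in inverse problems. {\it Scand.\ J.\ Statist.} 24, 503--521.

\bibitem[Prokhorov(1956)]{Prokhorov} Prokhorov, Yu.\,V. (1956). Convergence of random processes and limit theorems in probability theory. {\it Theory Probab.\ Appl.} 1, 157--214.

\bibitem[Spokoiny(1996)]{Spokoiny} Spokoiny, V.\,G. (1996). Adaptive hypothesis testing using wavelets. {\it Ann.\ Statist.} 24, 2477--2498.

\bibitem[Sulem et al.(1983)]{SSF} Sulem, C., Sulem, P.-L. and Frisch, H. (1983). Tracing complex singularities with spectral methods. {\it J.\ Comput.\ Phys.} 50, 138--161.

\bibitem[Vogt and Dette(2015)]{VD} Vogt, M. and Dette, H. (2015). Detecting gradual changes in locally stationary processes. {\it Ann.\ Statist.} 43, 713--740.

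\end{thebibliography}

\end{document}
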